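\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\def\ep{\varepsilon}
\def\sumn{\sum_{i=1}^n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Bootstrapping the Student $t$-statistic given the weights: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an i.i.d. sample with finite positive variance, bootstrapped by non-negative weights that are independent of it. Cs\"org\H{o}, Martsynyuk and Nasari showed that the centered weights are maximally negligible if and only if, \emph{given the weights}, the bootstrapped $t$-statistic is asymptotically normal and has uniformly negligible summands. Their proof uses both halves of the Lindeberg--Feller theorem. We prove their theorem in full, for both of their statistics and both modes of convergence, from three elementary inequalities for a fixed sample size. No central limit theorem is quoted and no characteristic functions are used. Necessity comes from looking at a single summand, and does not need the asymptotic normality. We also give a short verification of the hypotheses for Efron's weights, with no relation imposed between the sample size and the re-sample size.
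\end{abstract}

\noindent
Keywords: Conditional Central Limit Theorems, Maximal Negligibility, Student $t$-statistic, Weighted Bootstrap.

\section{Introduction to the method of proof}

This note gives a short, self-contained proof of the main theorem of Cs\"org\H{o}, Martsynyuk and Nasari \cite{CMN}, their Theorem 2.1. That theorem characterizes the validity of a weighted bootstrap when one conditions on the weights. It contrasts with the results of Mason and Newton \cite{MN} and Mason and Shao \cite{MS}, who condition on the sample. Conditioning on the weights, followed by Lindeberg's central limit theorem (CLT), had earlier served as an intermediate step in Arenal-Guti\'errez and Matr\'an \cite{AM}.

The proof in \cite{CMN}, the only proof of the whole statement known to us, passes through Lindeberg's condition in both directions. For sufficiency, the condition is verified and Lindeberg's CLT \cite{Lindeberg} is applied. This is the H\'ajek--\v{S}id\'ak theorem (cf. \cite{HS}). For necessity, Feller's converse \cite{Feller} yields Lindeberg's condition, from which the negligibility of the weights is deduced. Slutsky's theorem then handles the random denominators, and a subsequence argument handles convergence in probability.

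Our main simplification is to remove Feller's converse altogether. It requires the summands to be uniformly negligible. Here they are multiples of identically distributed variables, so this requirement, applied to the summand with the largest coefficient, already gives the desired conclusion. The second simplification is to use inequalities for fixed weights and an arbitrary random denominator. The four equivalences of the theorem then have a single proof, without subsequences.

For the normal approximation we replace the summands one at a time by normal ones. This idea is Lindeberg's \cite{Lindeberg}, and we claim no novelty for it (cf. Trotter \cite{Trotter}, Pippenger \cite{Pippenger} and Chin \cite{Chin} for short accounts). In our setting one Taylor bound serves for all the summands, so Lindeberg's condition never has to be introduced. Denominators are handled by the usual inclusion of events behind Slutsky's theorem. A related finite-sample bound, for multinomial weights and a finite third moment, was derived from the Berry--Esseen theorem by Cs\"org\H{o} and Nasari \cite{CN}. The only limit theorem of probability that we quote is the weak law of large numbers.

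Throughout, $X,X_1,X_2,\ldots$ are i.i.d. random variables. For each $n$, the \emph{bootstrap weights} $v_1^{(n)},\ldots,v_n^{(n)}$ are non-negative random variables, independent of the data, with sum $m_n\geq 1$. The sample mean and variance, and their bootstrap versions, are
\begin{align*}
\bar X_n&=\frac1n\sumn X_i, & S_n^2&=\frac1n\sumn (X_i-\bar X_n)^2,\\
\bar X^*_{m_n}&=\frac1{m_n}\sumn v_i^{(n)}X_i, & S^{*2}_{m_n}&=\frac1{m_n}\sumn v_i^{(n)}(X_i-\bar X^*_{m_n})^2 .
\end{align*}
Put
\[
c_{i,n}:=\frac{v_i^{(n)}}{m_n}-\frac1n,\qquad V_n^2:=\sumn c_{i,n}^2,\qquad
M_n:=\frac{\max_{1\le i\le n}c_{i,n}^2}{V_n^2},
\]
so that $\bar X^*_{m_n}-\bar X_n=\sumn c_{i,n}X_i$. The two bootstrapped $t$-statistics are
\[
T^*_{m_n}:=\frac{\sumn c_{i,n}X_i}{S_nV_n},\qquad
T^{**}_{m_n}:=\frac{\sumn c_{i,n}X_i}{S^*_{m_n}/\sqrt{m_n}}.
\]

\begin{remark}\label{zero}
The definition of $M_n$ presupposes $V_n>0$, and we assume this. It is enough that the indicator $I(V_n=0)$ tend to $0$ in the mode of convergence considered, for then the values assigned on $\{V_n=0\}$ affect no limit. A ratio whose denominator vanishes because $S_n=0$ or $S^*_{m_n}=0$ may be given any value.
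\end{remark}

Section \ref{results} states the theorem and an application to Efron's bootstrap. Section \ref{proofs} contains the proofs.

\medskip\noindent
\textbf{Notations}. As in \cite{CMN}, $P_X$ and $P_v$ govern the data and the weights, $P_{X,v}$ is their product, and $P_{X|v}$ denotes conditional probability given the weights. By independence, $P_{X|v}$ is computed under $P_X$ with the weights treated as constants. We write $Z$ for a standard normal random variable and $\Phi$ for its distribution function.

\section{CLT given the bootstrap weights}\label{results}

Parts (a) and (b) below, read in each of the two modes, make up Theorem 2.1 of \cite{CMN}. The last sentence is a by-product of our proof.

\begin{theorem}\label{main}
Assume that $EX=0$ and $0<\sigma^2=EX^2<\infty$. Fix one of the two modes of convergence, a.s.-$P_v$ or in probability-$P_v$, and understand all the following limits in that mode, as $n,m_n\to\infty$.

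\smallskip\noindent
(a) The maximal negligibility condition
\begin{equation}\label{M}
M_n\longrightarrow 0
\end{equation}
holds if and only if both of the following do:
\begin{gather}
P_{X|v}(T^*_{m_n}\le t)\longrightarrow\Phi(t)\quad\text{for all }t\in\mathbb R,\label{clt1}\\
\max_{1\le i\le n}P_{X|v}\Big(\frac{|c_{i,n}X_i|}{S_nV_n}>\ep\Big)\longrightarrow0\quad\text{for all }\ep>0.\label{neg1}
\end{gather}
(b) Suppose in addition that
\begin{equation}\label{var}
P_{X|v}\Big(\Big|\frac{S^{*2}_{m_n}/m_n}{\sigma^2V_n^2}-1\Big|>\ep\Big)\longrightarrow0\quad\text{for all }\ep>0.
\end{equation}
Then (\ref{M}) holds if and only if both of the following do:
\begin{gather}
P_{X|v}(T^{**}_{m_n}\le t)\longrightarrow\Phi(t)\quad\text{for all }t\in\mathbb R,\label{clt2}\\
\max_{1\le i\le n}P_{X|v}\Big(\frac{|c_{i,n}X_i|}{S^*_{m_n}/\sqrt{m_n}}>\ep\Big)\longrightarrow0\quad\text{for all }\ep>0.\label{neg2}
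\end{gather}
In fact, (\ref{M}) follows from (\ref{neg1}) alone in (a), and from (\ref{neg2}) alone in (b).
\end{theorem}

\begin{remark}
Necessity cannot be drawn from the asymptotic normality alone. If $X$ is normal, then, given the weights, $\sumn c_{i,n}X_i/(\sigma V_n)$ is exactly standard normal, and (\ref{clt1}) holds however $M_n$ behaves.
\end{remark}

In Efron's scheme \cite{Efron}, one draws $m_n$ indices independently and uniformly from $\{1,\ldots,n\}$, and $v_i^{(n)}$ counts the draws equal to $i$. Corollary 2.1 of \cite{CMN} treats these weights when $m_n=o(n^2)$, and for $T^{**}_{m_n}$ it also requires $n=o(m_n)$. Neither restriction is needed. (For arbitrary re-sample sizes when conditioning on the data, cf. Arcones and Gin\'e \cite{AG}.)

\begin{corollary}\label{efron}
Let $X$ be as in Theorem \ref{main}, and use Efron's weights. If $n,m_n\to\infty$, then (\ref{M})--(\ref{neg2}) all hold in probability-$P_v$.
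\end{corollary}

\section{Proofs}\label{proofs}

All the statements above are unchanged by rescaling the data, so from now on $EX=0$ and $EX^2=1$. Define
\[
p:=P(|X|\ge1),\qquad
\psi(s):=E\big[X^2\min(1,\sqrt s\,|X|)\big]+E\big[Z^2\min(1,\sqrt s\,|Z|)\big].
\]
Then $p>0$ because $EX^2=1$, and $\psi(s)\to0$ as $s\downarrow0$ by dominated convergence. Theorem \ref{main} will be read off from the following lemma.

\begin{lemma}\label{three}
Let $a_1,\ldots,a_n$ be real constants with $\sumn a_i^2=1$, and let $R\ge0$ be a random variable, which may depend on the $X_i$ in any way. Put
\begin{align*}
M&:=\max_i a_i^2, & W&:=\sumn a_iX_i,\\
N(\ep)&:=\max_iP(|a_iX_i|/R>\ep), & r(\delta)&:=P(|R-1|>\delta).
\end{align*}
Then, for all $\ep>0$, $0<\delta<1$ and $t\in\mathbb R$,
\begin{align}
M&\le4\ep^2+\big(N(\ep)+r(1/2)\big)/p,\label{one}\\
N(\ep)&\le4M/\ep^2+r(1/2),\label{two}\\
|P(W/R\le t)-\Phi(t)|&\le(1+|t|)\delta+C_\delta\,\psi(M)+r(\delta),\label{third}
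\end{align}
where $C_\delta$ depends only on $\delta$.
\end{lemma}

\subsection*{Proof of Lemma \ref{three}}

For (\ref{one}) we may assume $M>4\ep^2$, so that $|a_j|>2\ep$ for some $j$. If $|X_j|\ge1$ and $|R-1|\le1/2$, then $|a_jX_j|/R>\ep$. Hence $N(\ep)+r(1/2)\ge p\ge pM$.

For (\ref{two}), Chebyshev's inequality gives
\[
P(|a_iX_i|/R>\ep)\le P(|a_iX_i|>\ep/2)+r(1/2)\le4M/\ep^2+r(1/2).
\]

For (\ref{third}), fix a smooth $f:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. Since $f''$ is bounded and Lipschitz, Taylor's formula gives
\begin{equation}\label{taylor}
\big|f(u+y)-f(u)-yf'(u)-\tfrac12y^2f''(u)\big|\le C_\delta\,y^2\min(1,|y|),\qquad u,y\in\mathbb R.
\end{equation}
Take independent standard normal $Z_1,\ldots,Z_n$, independent of the $X_i$. For $x\in\mathbb R$ put $U_i:=\sum_{j<i}a_jZ_j+\sum_{j>i}a_jX_j-x$. The variables $X_i$ and $Z_i$ are independent of $U_i$ and have the same first two moments. Applying (\ref{taylor}) at $u=U_i$, with $y=a_iX_i$ and with $y=a_iZ_i$, we therefore get
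\[
|Ef(U_i+a_iX_i)-Ef(U_i+a_iZ_i)|\le C_\delta\,a_i^2\,\psi(M).
\]
These differences telescope, and $\sumn a_iZ_i$ is standard normal, so
\[
|Ef(W-x)-Ef(Z-x)|\le C_\delta\,\psi(M)\quad\text{for all }x.
\]
As $f(w-x+\delta)\le I(w\le x)\le f(w-x)$, it follows that
\begin{equation}\label{cdf}
\Phi(x-\delta)-C_\delta\psi(M)\le P(W\le x)\le\Phi(x+\delta)+C_\delta\psi(M).
\end{equation}
Finally, on $\{|R-1|\le\delta\}$ we have $R>0$ and $|tR-t|\le|t|\delta$. Thus
\[
P(W\le t-|t|\delta)-r(\delta)\le P(W/R\le t)\le P(W\le t+|t|\delta)+r(\delta).
\]
Together with (\ref{cdf}) and $0\le\Phi'\le1$, this gives (\ref{third}). $\square$

\subsection*{Proof of Theorem \ref{main}}

For each $n$ and each value of the weights, apply Lemma \ref{three} under $P_X$ with $a_i=c_{i,n}/V_n$ and
\[
R=S_n\ \text{ for (a)},\qquad R=S^*_{m_n}/(\sqrt{m_n}\,V_n)\ \text{ for (b)}.
\]
Write $N_n$ and $r_n$ for the resulting $N$ and $r$. Then $M=M_n$, the ratio $W/R$ is $T^*_{m_n}$ or $T^{**}_{m_n}$, and $N_n(\ep)$ is the maximum in (\ref{neg1}) or (\ref{neg2}), respectively. Since $|R-1|\le|R^2-1|$, we have $r_n(\delta)\to0$ for every $\delta>0$, by the weak law of large numbers in (a) and by (\ref{var}) in (b).

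If $N_n(\ep)\to0$ for every $\ep>0$, then (\ref{one}) bounds $M_n$ by $4\ep^2$ plus a term tending to $0$. As $\ep$ is arbitrary, $M_n\to0$.

Conversely, let $M_n\to0$. Then $N_n(\ep)\to0$ by (\ref{two}). Also $\psi(M_n)\to0$, so (\ref{third}) bounds $|P_{X|v}(W/R\le t)-\Phi(t)|$ by $(1+|t|)\delta$ plus a term tending to $0$. As $\delta$ is arbitrary, we obtain (\ref{clt1}) in (a) and (\ref{clt2}) in (b).

These steps are valid in either mode of convergence. In the almost sure mode, let $\ep$ and $\delta$ tend to $0$ along $1/2,1/3,\ldots$, so that only countably many null sets occur. $\square$

\subsection*{Proof of Corollary \ref{efron}}

By Theorem \ref{main} and Remark \ref{zero}, it suffices to check that $P_v(V_n=0)\to0$ and that (\ref{M}) and (\ref{var}) hold. Write $m=m_n$ and $v_i=v_i^{(n)}$, and let $Y_1,\ldots,Y_m$ be the indices drawn. As in the familiar calculation for Pearson's chi-square statistic, the identity $\sumn v_i^2=m+2\sum_{k<l}I(Y_k=Y_l)$ gives
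\[
mV_n^2=1-\frac1n+\frac2m\sum_{k<l}\Big(I(Y_k=Y_l)-\frac1n\Big).
\]
The terms of the last sum are centered and pairwise independent, so $mV_n^2$ has mean $1-1/n$ and variance at most $2/n$. Hence $mV_n^2\to1$ in probability, and in particular $P_v(V_n=0)\to0$.

Each $v_i$ is binomial with mean $\lambda=m/n$, so its fourth central moment is at most $\lambda+3\lambda^2$. Therefore
\[
E\big[(mV_n^2M_n)^2\big]\le\frac1{m^2}\sumn E(v_i-\lambda)^4\le\frac1m+\frac3n\longrightarrow0,
\]
and (\ref{M}) follows.

Next, $\sumn v_i\,g(X_i)/m\to Eg(X)$ in $L^1(P_{X,v})$ whenever $E|g(X)|<\infty$. Indeed, for bounded $g$ the difference has second moment $(EV_n^2+1/n)\operatorname{var}g(X)$, which tends to $0$. In general, replacing $g$ by a bounded $h$ changes each side by at most $E|g(X)-h(X)|$ in $L^1$, and this can be made arbitrarily small. Taking $g(x)=x$ and $g(x)=x^2$ shows that $S^{*2}_{m_n}\to1$, and hence $S^{*2}_{m_n}/(mV_n^2)\to1$, in probability-$P_{X,v}$. So the conditional probability in (\ref{var}) has mean tending to $0$, and Markov's inequality gives (\ref{var}). $\square$

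\begin{thebibliography}{99}

\bibitem{AG} \textsc{Arcones, M. A. and Gin\'e, E.} (1989). The bootstrap of the mean with arbitrary bootstrap sample size. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{25}, 457--481.

\bibitem{AM} \textsc{Arenal-Guti\'errez, E. and Matr\'an, C.} (1996). A zero-one law approach to the central limit theorem for the weighted bootstrap mean. \textit{Annals of Probability} \textbf{24}, 532--540.

\bibitem{Chin} \textsc{Chin, C. W.} (2021). A short and elementary proof of the central limit theorem by individual swapping. arXiv:2106.00871.

\bibitem{CMN} \textsc{Cs\"org\H{o}, M., Martsynyuk, Yu. V. and Nasari, M. M.} (2012). Another look at bootstrapping the Student $t$-statistic. arXiv:1209.4089.

\bibitem{CN} \textsc{Cs\"org\H{o}, M. and Nasari, M. M.} (2013). Bootstrapped pivots for sample and population means and distribution functions. arXiv:1307.5476.

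\bibitem{Efron} \textsc{Efron, B.} (1979). Bootstrap methods: another look at the jackknife. \textit{Annals of Statistics} \textbf{7}, 1--26.

\bibitem{Feller} \textsc{Feller, W.} (1935). \"Uber den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung. \textit{Mathematische Zeitschrift} \textbf{40}, 521--559.

\bibitem{HS} \textsc{H\'ajek, J. and \v{S}id\'ak, Z.} (1967). \textit{Theory of Rank Tests}. Academic Press, New York.

\bibitem{Lindeberg} \textsc{Lindeberg, J. W.} (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \textit{Mathematische Zeitschrift} \textbf{15}, 211--225.

\bibitem{MN} \textsc{Mason, D. M. and Newton, M. A.} (1992). A rank statistics approach to the consistency of a general bootstrap. \textit{Annals of Statistics} \textbf{20}, 1611--1624.

\bibitem{MS} \textsc{Mason, D. M. and Shao, Q.-M.} (2001). Bootstrapping the Student $t$-statistic. \textit{Annals of Probability} \textbf{29}, 1435--1450.

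\bibitem{Pippenger} \textsc{Pippenger, N.} (2012). Elementary proofs of the main limit theorems of probability. arXiv:1207.6078.

\bibitem{Trotter} \textsc{Trotter, H. F.} (1959). An elementary proof of the central limit theorem. \textit{Archiv der Mathematik} \textbf{10}, 226--234.

\end{thebibliography}
\end{document}
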